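# Sparse Matrix Multiplication Below the Semiring I/O Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of I/Os needed to multiply two sparse matrices whose nonzero positions are not known in advance. Let $N$ and $Z$ be the numbers of nonzeros in the input and in the product, $M$ the memory size and $B$ the block size. Pagh and Stöckel (ESA '14) showed that $\tilde\Theta\big(\frac NB\min(\sqrt{Z/M},\,N/M)\big)$ I/Os are necessary and sufficient with semiring operations.

We show that over a ring this bound can be improved by a polynomial factor whenever it is polynomially larger than the cost of scanning the input and output. For every constant $\delta>0$ there is a small $\varepsilon>0$ and a Monte Carlo algorithm using
$$\tilde O\left(\frac{N^{1-\varepsilon}\sqrt Z}{B\sqrt M}+\frac{N^{\delta}(N+Z)}{B}\right)$$
I/Os, over any ring whose elements fit in a word. This covers large memories, such as $M=N^{0.99}$ with $Z=N$, where the usual reduction to dense matrix multiplication gains nothing even if $\omega=2$.

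The main tool is a "twisted" matrix product, which pairs up the wrong entries but needs less communication than the true product. We write the true product as a few twisted products plus a remainder of much smaller inner dimension. We also show that straight-line programs which subtract products, but never add input entries together, remain subject to the semiring bound.

## 1 Introduction

Multiplying sparse matrices is a basic step in graph algorithms, database queries and numerical computation. On large inputs its cost is dominated by data movement.

For dense $U\times U$ matrices, Hong and Kung [11] proved that the classical algorithm needs $\Theta(U^3/(B\sqrt M))$ I/Os. Fast matrix multiplication saves a polynomial factor over this whenever the matrices are polynomially larger than memory.

Pagh and Stöckel [16] found the sparse counterpart of the first fact: they determined the I/O complexity over semirings in terms of the input and output sizes. This paper proves the sparse counterpart of the second. The obstacle is that fast algorithms add blocks of a matrix together, and a sum of sparse blocks takes about as much space as the blocks themselves.

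### 1.1 Preliminaries

We write $\mathrm{nnz}(A)$ for the number of nonzero entries of $A$. Logarithms are base 2. The notation $\tilde O$ hides factors polylogarithmic in $N$. Constants in the I/O bounds may depend on $\delta$.

**External memory model.** We use the model of Aggarwal and Vitter [2]. Memory holds $M$ words, an I/O moves $B$ consecutive words, and only I/Os are counted. A word holds a ring element or an index. Ring elements can be added, subtracted, multiplied and tested for zero. We assume that $N\ge M$ and that $M/B$ is at least a sufficiently large constant. We allow ourselves $O(M)$ words of memory, which is justified by rescaling $M$.

Our algorithms make polylogarithmically many passes, each of which scans or sorts records of $O(1)$ words. The *volume* of an algorithm is the total number of records in these passes. By external sorting, an algorithm of volume $X$ with $N\le X\le N^{O(1)}$ uses $\tilde O(X/B)$ I/Os.

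**The problem.** The input is two matrices $A$ and $C$ over a ring, given as lists of nonzero entries. The task is to list the nonzero entries of $AC$. Put $N=\mathrm{nnz}(A)+\mathrm{nnz}(C)$ and $Z=\mathrm{nnz}(AC)$. Entries that vanish by cancellation do not count towards $Z$, and $Z$ is not given. After renaming indices by sorting, all dimensions are at most $N$.

**Fact 1.** *If every column of $A$ has at most $\Delta$ nonzeros, then $AC$ can be computed in volume $O(N(\Delta+1))$.*

Indeed, number the entries within each column of $A$. Make one numbered copy of each entry in row $v$ of $C$ for every entry in column $v$ of $A$. Sorting by $v$ and by number brings the factors of each elementary product together. Sorting the products by output position lets us add them up.

### 1.2 Related work

Pagh and Stöckel [16] improved an earlier bound of Amossen and Pagh [5] to $\tilde O\big(\frac NB\min(\sqrt{Z/M},N/M)\big)$, and proved a matching lower bound in the semiring model. Semiring bounds are also known for sparse-times-dense products [10], for massively parallel algorithms [12], and for individual sparsity patterns [6, 7].

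In the RAM model, subtraction is known to help. Yuster and Zwick [19] enumerate the products coming from sparse columns, and apply fast dense multiplication to the other columns. Abboud, Bringmann, Fischer and Künnemann [1] combined this with a reduction to dense outputs and obtained time $O((N+Z)^{1.346})$. Graia [9] gives deterministic algorithms over arbitrary rings. Building on [4] and on the bound $\omega\le 9/4$ [14], Alman, Nogler and Vassilevska Williams [3] brought the exponent just below $4/3$ for Boolean matrices. Jacob and Stöckel [13] used fast multiplication for output-sensitive products over fields, with a main term that depends on the matrix dimension rather than on $N$.

These bounds do not help when memory is large. Take $Z=N$. Even at one I/O per $B$ operations, time $N^{4/3}$ beats the semiring bound only if $M<N^{1/3}$. A better $\omega$ would not remove the problem. Suppose the output is $\sqrt N\times\sqrt N$, and each column of $A$ and row of $C$ has $N^{1/4}$ nonzeros. Then there are $\Theta(N^{5/4})$ elementary products, and the dense form of $A$ has $\Theta(N^{5/4})$ entries. For $M\ge\sqrt N$, neither enumeration nor dense multiplication improves on [16].

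We know of no earlier polynomial improvement for general inputs in that range.

We use several earlier ideas. Section 2 adapts the densification of [1] to external memory. Section 3.6 uses Pan's trilinear aggregation [17]. The construction in Section 3.3 follows Pan's pattern of adding unrelated products and correcting afterwards, and its corrections are convolutions like those in Pagh's compressed matrix multiplication [15].

### 1.3 New results

**Theorem 1.** *For every $\delta\in(0,1]$ there is $\varepsilon=\Omega(\delta^2/\log^2(2/\delta))$ such that the following holds over every ring whose elements fit in a word. There is an algorithm that, with probability at least $1-1/N$, writes the nonzero entries of $AC$ to disk using*
$$\tilde O\left(\frac{N^{1-\varepsilon}\sqrt Z}{B\sqrt M}+\frac{N^{\delta}(N+Z)}{B}\right)\ \text{I/Os}.$$

To compare with [16], put $K=\min(Z,N^2/Z)/M$. For $K\ge1$ the semiring bound is $\tilde\Theta((N+Z)\sqrt K/B)$. If $K\ge N^{4\delta}$, Theorem 1 improves it by a factor $\tilde\Omega(N^{\varepsilon})$. If $K\le N^{o(1)}$, the semiring bound is already at most $N^{o(1)}$ times the cost of reading the input and writing the output.

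Boolean products, and hence join-projects of two relations, obey the same bound, since they can be computed over the integers. Another application is to all pairwise Hamming distances among $n$ strings of length $n$ over a word-sized alphabet. With one inner index for each pair of a position and a symbol, this is a product with $N=2n^2$ and $Z\le n^2$. So for every $c>0$ there is $c'>0$ such that $O(n^{3-c'}/(B\sqrt M))$ I/Os suffice when $M\le n^{2-c}$.

The $\varepsilon$ we obtain is far too small to matter in practice, and we do not determine the best exponent. We claim no saving in internal computation, which is polynomial.

Our second result shows that subtracting products is not enough. Call a straight-line I/O program over a field *input-preserving* if it only copies words, multiplies an entry of $A$ by an entry of $C$, and forms linear combinations of such products. The program may depend on the sparsity pattern, and must be correct for all values in that pattern.

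**Theorem 2.** *For $N\ge M$ and $1\le Z\le N^2/4$ there is a pattern with at most $N$ input entries and at most $Z$ output entries on which every input-preserving program that writes $AC$ to disk uses $\Omega\big(N\sqrt Z/(B\sqrt M)\big)$ I/Os.*

**Paper structure.** Section 2 reduces the problem to products with $O(Z)$ output positions. Section 3 gives a deterministic algorithm for such products and proves Theorem 1. Its central steps are in Sections 3.3 and 3.4. Section 4 proves Theorem 2.

## 2 Reduction to dense output

**Lemma 1.** *With probability at least $1-1/N$, computing $AC$ reduces in volume $\tilde O(N+Z)$ to $O(\log^4N)$ products. Each is the product of an $x\times y$ and a $y\times z$ matrix with at most $N$ nonzeros in total, where $y\le N$ and $xz\le 8Z$.*

*Proof.* Suppose first that $\mathrm{nnz}(A')\le\mathrm{nnz}(A)$ and that we know a set $S$ containing the support of $A'C$. For each $i$, restrict $A'$ to the rows that have at least $2^i$ and fewer than $2^{i+1}$ positions in $S$. There are at most $|S|/2^i$ such rows. Assign the columns of $C$ independently and uniformly to $2^{i+2}$ groups, and add the columns in each group. The resulting product has at most $4|S|$ positions.

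Consider $(u,w)\in S$ in one of these rows. With probability at least $1/2$, no other position of $S$ in row $u$ has its column in the group of $w$. We can detect this event by sorting, and when it occurs the small product contains $[A'C]_{u,w}$. So $O(\log N)$ trials for each $i$ give all of $A'C$ with high probability.

It remains to find $S$. Number the rows from 0, and let
$$S_j=\{(\lfloor u/2^j\rfloor,w): [AC]_{u,w}\neq0\}.$$
Then $|S_j|\le Z$. Form $A_j$ by keeping each row of $A$ independently with probability $1/2$, and adding the kept rows that have the same value of $\lfloor u/2^j\rfloor$.

The support of $A_jC$ lies in $S_j$. It contains any given element of $S_j$ with probability at least $1/2$. To see this, pick a row that contributes a nonzero value and fix all other coins: the two possible sums differ. Hence the union of the supports from $O(\log N)$ trials is $S_j$ with high probability.

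For $j=\lceil\log N\rceil$ the matrix $A_j$ has one row, and Fact 1 applies. For smaller $j$ we compute $A_jC$ by the method above, with
$$S=\{(2u,w),(2u+1,w):(u,w)\in S_{j+1}\}.$$
This set contains $S_j$ and has size at most $2Z$. Finally we compute $AC$ using $S_0$. With large enough constants in the numbers of trials, a union bound gives the stated probability. ∎

## 3 Cache-aware upper bound

In this section $A$ is $x\times y$ and $C$ is $y\times z$. They have at most $N$ nonzeros in total, with $y\le N$ and $xz=O(N^2)$. Put
$$P=xz,\qquad k=\sqrt{P/M}.$$
We assume $x\le z$, by transposing and passing to the opposite ring if necessary.

**Proposition 1.** *For every $\delta\in(0,1]$ there is $\varepsilon=\Omega(\delta^2/\log^2(2/\delta))$ such that $AC$ can be computed deterministically in volume $\tilde O(N^{1-\varepsilon}k+N^\delta(N+P))$.*

### 3.1 Classical tiling

Our recursion produces problems slightly more general than matrix products. A *labelled product* of shape $(x,y,z)$ has finite label sets $E,F,H$ and coefficients $\mu(e,f,h)\in\{0,\pm1\}$. Its outputs are
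$$o(u,w,h)=\sum_{v\in[y]}\ \sum_{e\in E,\,f\in F}\mu(e,f,h)\,a(u,v,e)\,c(v,w,f)$$
for $u\in[x]$, $w\in[z]$ and $h\in H$. The input consists of one record for each nonzero value of $a$ or $c$. Let $N_a$ and $N_c$ be the numbers of these records. The coefficients $\mu$ will always be computable without I/Os. An ordinary product has one label in each set.

**Lemma 2.** *Consider a labelled product of shape $(x,y,z)$.*

*(a) If $x_0,z_0$ are positive integers with $x_0z_0|H|=O(M)$ and $x_0|E|=O(M)$, it can be computed in volume*
$$O\big(N_a\lceil z/z_0\rceil+N_c\lceil x/x_0\rceil+xz|H|\big).$$

*(b) Let $k'=\sqrt{xz|H|/M}$. If $k'\le x\le z$ and $|E|\le\sqrt M$, it can be computed in volume*
$$O\big((N_a+N_c)(k'+1)+xz|H|\big).$$

*Many such products can be handled in the same $O(1)$ passes.*

*Proof.* (a) Divide $[x]\times[z]$ into tiles of size at most $x_0\times z_0$. Copy each record to all tiles meeting its row or column. Sort by product, tile and $v$, placing $a$-records before $c$-records.

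While scanning a tile, keep its outputs in memory. For each $v$, load the at most $x_0|E|$ records of $a$, and stream the records of $c$ past them.

(b) Put $k''=\max(k',1)$, $x_0=\lceil x/k''\rceil$ and $z_0=\lceil z/k''\rceil$. Then $x_0z_0|H|\le4M$. Since $x_0\le z_0$, we also have $x_0\le2\sqrt M$ and $x_0|E|\le 2M$. Now apply (a). ∎

For an ordinary product this gives the classical volume bound $O(Nk+N+P)$. Use Lemma 2(b) if $k\le x$, and Fact 1 otherwise.

### 3.2 Algorithm overview

The classical bound proves Proposition 1 if $k\le N^\delta$, or if $Nk\le N^\delta P$, or if $N$ is bounded in terms of $\delta$. So we assume that $N$ is large and that
$$k>N^\delta,\qquad P<kN^{1-\delta}.\tag{1}$$
Fix $\gamma=\delta/1200$. The output is *thick* if $x>kN^\gamma$, and *thin* otherwise.

The thick case is the main one. We repeatedly split a product into two kinds of subproblems. The *twisted* ones are together much cheaper to tile than their parent. The *plain* ones are together no more expensive than their parent, and have a much smaller inner dimension.

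After many twisted steps we have saved a polynomial factor. On every other branch the inner dimension quickly becomes constant. Such a subproblem has room for only polynomially fewer than $N$ records, whatever the original pattern was, and so we save there too.

In the thin case the expensive part of $A$ is almost dense, and a separate argument applies.

### 3.3 A twisted product that is cheap

Let $U$ and $W$ be sets of size $n$, let $T$ be a finite abelian group, and let $\tau:U\times W\to T$. The *twisted product* has outputs
$$\sum_{s\in T}a(u,s)\,c(\tau(u,w)-s,\,w),\qquad u\in U,\ w\in W.$$
We treat its summands as formal symbols $(u,w,s)$, called *terms*. The term $(u,w,s)$ has *left variable* $(u,s)$ and *right variable* $(\tau(u,w)-s,w)$.

A *scheme* is a family of *buckets*. A bucket $\beta$ receives some left and right variables, and has a nonempty set $H_\beta$ of *cells*. We require the following.

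1. Each cell of $\beta$ is a sum of distinct terms whose variables are both received by $\beta$.
2. For all $u,w$, the formal sum $\sum_s(u,w,s)$ is an integer combination of cells.

The *cost* of a scheme is the maximum, over all variables, of
$$\frac1n\sum_{\beta\text{ receiving the variable}}\sqrt{|H_\beta|}.$$
The square root reflects Lemma 2(b). One bucket for each pair $(u,w)$ gives cost 1.

**Lemma 3.** *For every $\ell\ge1$ there is a twisted product with $n=162^\ell$ and $|T|=81^\ell$ that has a scheme of cost at most $(5/6)^\ell$. The scheme has at most $n^3$ buckets, each with at most $n$ cells.*

*Proof.* First let $\ell=1$. Put $T=\mathbb Z_3^4$, $m=81$, $U=\{1,2\}\times T$ and $W=\{3,4\}\times T$. A *point* is a tuple $p=(p_1,p_2,p_3,p_4)\in T^4$ whose coordinates sum to zero. Define
$$s_1=p_2-p_4,\qquad s_2=p_4-p_1,\qquad s_3=p_4-p_2,\qquad s_4=p_2-p_3.$$
Since $2g=-g$ in $T$, every point satisfies
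$$s_1+s_3=0,\qquad s_1+s_4=p_1,\qquad s_2+s_3=p_3,\qquad s_2+s_4=-p_2-p_4.$$
So for $i\in\{1,2\}$ and $j\in\{3,4\}$, the sum $s_i+s_j$ depends only on $p_i$ and $p_j$. We define $\tau((i,p_i),(j,p_j))$ to be this sum.

The *$i$-line* through $p$ consists of the $m$ tuples obtained by adding a common $g\in T$ to the three coordinates other than $p_i$. These are points because $3g=0$. The pair $(p_i,s_i)$ is constant on an $i$-line. Every value of this pair belongs to exactly one $i$-line: if we shift the coordinate subtracted in $s_i$ to zero, the pair determines the point. We may therefore identify left variables with 1-lines and 2-lines, and right variables with 3-lines and 4-lines.

Along an $i$-line, $p_j$ takes each value once. Hence the terms are exactly
$$t_{ij}(p)=\big((i,p_i),(j,p_j),s_i\big),$$
each listed once, as $i\in\{1,2\}$, $j\in\{3,4\}$ and the point $p$ vary. The variables of $t_{ij}(p)$ are the $i$-line and the $j$-line through $p$.

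Write $i'=3-i$ and $j'=7-j$. The difference $p_{i'}-p_{j'}$ is constant on every $i$-line and on every $j$-line. We use two kinds of buckets.

- For each point $p$, a *point bucket* receives the four lines through $p$. Its two cells are $t_{13}(p)+t_{24}(p)$ and $t_{14}(p)+t_{23}(p)$.
- For each $i$, $j$ and $d\in T$, a *plane bucket* receives the $i$-lines and $j$-lines on which $p_{i'}-p_{j'}=d$. It has $m$ cells, namely
$$\xi_{ij}(g,g')=\sum_{p:\ p_{i'}=g,\ p_{j'}=g'}t_{ij}(p)\qquad\text{for } g-g'=d.$$

Requirement 1 holds by construction. Requirement 2 is the identity
$$\sum_{p:\ p_i=g,\ p_j=g'}t_{ij}(p)=\sum_{p:\ p_i=g,\ p_j=g'}\big(t_{ij}(p)+t_{i'j'}(p)\big)-\xi_{i'j'}(g,g').$$

Each line is received by $m$ point buckets and two plane buckets. The cost is therefore
$$\frac{m\sqrt2+2\sqrt m}{2m}=\frac1{\sqrt2}+\frac19<\frac56.$$
There are $m^3+4m\le n^3$ buckets, each with at most $m\le n$ cells.

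For general $\ell$, take $U^\ell,W^\ell,T^\ell$ and apply $\tau$ coordinatewise. Terms, variables and buckets become $\ell$-tuples, and cells become tensor products of cells. Both requirements are preserved, and the cost and the counts are raised to the power $\ell$. ∎

### 3.4 Removing the twist

Fix the scheme of Lemma 3 and an integer $r\ge2$. Put
$$V=T^r,\qquad \eta=r(5/6)^\ell.$$
Both $\ell$ and $r$ will depend only on $\delta$. In the next lemma the inner dimension shrinks exponentially in $r$, while the outer dimensions do not depend on $r$ and $\eta$ grows only linearly.

**Lemma 4.** *Consider a labelled product of shape $(x,y,z)$, where $n$ divides $x$ and $z$, and $y\ge|V|$. It reduces to at most $2rn^3$ labelled products, its children. Each child has shape $(x/n,y',z/n)$ for some $y'\le y/2^{r-1}$. A record of the parent contributes to at most one record of any child. The children are of two kinds.*

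*(a) A plain child has the same labels as its parent. Each record contributes to at most $n$ plain children.*

*(b) A twisted child has label sets $E\times U\times V$, $F\times V\times W$ and $H\times H_\beta$, for some bucket $\beta$. For each record, the sum of $\sqrt{|H_\beta|}$ over the twisted children to which it contributes is at most $\eta n$.*

*Every output of the parent is an integer combination of $O(1)$ outputs of the children.*

*Proof.* Pad the inner dimension to $y_0|V|$, where $y_0=\lceil y/|V|\rceil\le 2y/|V|$. Write row indices as $(u,\hat u)$ with $u\in U$, column indices as $(w,\hat w)$ with $w\in W$, and inner indices as $(v,\hat v)$ with $v\in V$. For fixed $\hat u,\hat w,h$, abbreviate
$$\langle u,v;v',w\rangle=\sum_{\hat v,e,f}\mu(e,f,h)\,a\big((u,\hat u),(v,\hat v),e\big)\,c\big((v',\hat v),(w,\hat w),f\big).$$
For each pair $(u,w)$ the required output is
$$\sum_{v,v'\in V}I^{\otimes r}(v,v')\,\langle u,v;v',w\rangle,\tag{2}$$
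where $I$ is the identity matrix indexed by $T$.

Let $\Pi$ be the permutation matrix of the involution $s\mapsto\tau(u,w)-s$. Writing $\Pi=I-(I-\Pi)$ and telescoping gives
$$I^{\otimes r}=(I-\Pi)^{\otimes r}+\sum_{\rho=1}^rX_\rho^{uw},\qquad X_\rho^{uw}=(I-\Pi)^{\otimes(\rho-1)}\otimes\Pi\otimes I^{\otimes(r-\rho)}.\tag{3}$$
We substitute (3) into (2) and compute each part separately.

*Plain children.* Let $Q$ have one column for each 2-cycle $\{s,s'\}$ of the involution, with $1$ in row $s$ and $-1$ in row $s'$. Then $I-\Pi=QQ^{\mathsf T}$. The matrix $Q^{\otimes r}$ has at most $|V|/2^r$ columns, and at most one nonzero in each row.

For each $(u,w)$ create a child with inner index $(\sigma,\hat v)$, where $\sigma$ is a column of $Q^{\otimes r}$. Its inputs are
$$\sum_vQ^{\otimes r}(v,\sigma)\,a\big((u,\hat u),(v,\hat v),e\big)\quad\text{and}\quad\sum_{v'}Q^{\otimes r}(v',\sigma)\,c\big((v',\hat v),(w,\hat w),f\big).$$
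This child computes the contribution of $(I-\Pi)^{\otimes r}$ to (2). Its inner dimension is at most $y_0|V|/2^r\le y/2^{r-1}$. A record of the parent enters at most one of these sums in a given child. It also fixes $u$ or $w$, so it reaches at most $n$ plain children.

*Twisted children.* Fix $\rho$, and give the term $(u,w,s)$ the value
$$\sum_{v:\ v_\rho=s}\ \sum_{v'}X_\rho^{uw}(v,v')\,\langle u,v;v',w\rangle.$$
The sum of these values over $s$ is the contribution of $X_\rho^{uw}$ to (2). By requirement 2, it suffices to evaluate all cells.

An entry $X_\rho^{uw}(v,v')$ is nonzero only if $v'_\rho=\tau(u,w)-v_\rho$. So the value of a term depends only on two sets of records: the $a$-records for which $(u,v_\rho)$ is its left variable, and the $c$-records for which $(v'_\rho,w)$ is its right variable.

For each bucket $\beta$ create a child $(\rho,\beta)$. It gets the records whose variable $(u,v_\rho)$ or $(v'_\rho,w)$ is received by $\beta$. By requirement 1, these determine all cells of $\beta$. The child has row index $\hat u$, inner index $\hat v$ and column index $\hat w$. Its labels are $(e,u,v)$, $(f,v',w)$ and $(h,\chi)$ with $\chi\in H_\beta$. Its coefficient is
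$$\mu(e,f,h)\,X_\rho^{uw}(v,v')$$
if the term $(u,w,v_\rho)$ occurs in $\chi$, and zero otherwise. This lies in $\{0,\pm1\}$.

The inner dimension is $y_0\le y/2^{r-1}$. Summing the cost of the scheme over the $r$ values of $\rho$ gives (b). In all there are at most $n^2+rn^3\le 2rn^3$ children. ∎

### 3.5 Thick outputs

**Lemma 5.** *Proposition 1 holds under assumption (1) when $x>kN^\gamma$.*

*Proof.* The assumptions give
$$M=xz/k^2>N^{2\gamma},\qquad N^\delta<x\le z=P/x<N^{1-\delta}.\tag{4}$$

*Parameters.* Let $r=1+\lceil96\ell/\delta\rceil$, and choose $\ell$ so that
$$2r\le2^\ell\qquad\text{and}\qquad \frac{24\ell}{\gamma}\,\eta\le\frac12.\tag{5}$$
Since $r=O(\ell/\delta)$ and $\gamma=\Theta(\delta)$, some $\ell=O(\log(2/\delta))$ satisfies both conditions. Put
$$\varepsilon=\frac{\gamma}{7\ell r}=\Omega\Big(\frac{\delta^2}{\log^2(2/\delta)}\Big),\qquad J=\lfloor\varepsilon\log N\rfloor,\qquad D=\Big\lceil\frac{\log N}{r-1}\Big\rceil.$$
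For large $N$ we have $D/J\le8\ell/\gamma$. Also $2rn^3\le2^{24\ell}$, so
$$(2rn^3)^D=O(N^{\delta/4}).\tag{6}$$

Pad $x$ and $z$ to multiples of $n^D$. By (4) and (6), this at most doubles them. From now on $x,z,P,k$ denote the padded values. We still have $x\le z=O(N^{1-\delta})$ and $x\ge kN^\gamma/2$.

*The recursion.* Apply Lemma 4 repeatedly. Stop at a node when the path to it has taken $J$ twisted steps, or when its inner dimension is below $|V|$. Every step divides the inner dimension by at least $2^{r-1}$, so the depth is at most $D$. By (6), there are $O(N^{\delta/4})$ nodes.

We have $n|V|=162^\ell\,81^{\ell r}\le2^{7\ell r}$. So every label set has size at most $(n|V|)^J\le N^\gamma$. Paths and labels take $O(\log N)$ bits, and $\mu$ can be computed from them using tables of constant size.

A node at depth $d$ has at most $N$ records. It has $P|H|/n^{2d}\le P$ outputs, because $|H|\le n^d$. We create all nodes of a level together, and later combine their outputs, in $O(1)$ passes per level. The total volume of these steps is $O(N^{\delta/4}(N+P))$.

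*The leaves.* Define the weight of a node at depth $d$ as $\lambda=\sqrt{|H|}/n^d\le1$. The parameter $k'$ of Lemma 2(b) for this node equals $k\lambda$. That lemma applies, because
$$k\lambda\le kN^{\gamma/2}/n^d\le x/n^d\qquad\text{and}\qquad |E|\le N^\gamma\le\sqrt M.$$
Let the *potential* $\phi$ of a node be its number of records times its weight. Solving all leaves takes volume
$$O\Big(k\sum_{\text{leaves}}\phi+N^{\delta/4}(N+P)\Big).$$
It remains to show that the leaves have total potential $O(N^{1-\varepsilon})$.

The root has potential at most $N$. Consider a node of potential $\phi$. By Lemma 4, its plain children have total potential at most $\phi$, and its twisted children have total potential at most $\eta\phi$. Now fix a sequence of step kinds that contains $j$ twisted steps. By induction, the nodes reached by that sequence have total potential at most $N\eta^j$.

The sequence leading to a leaf with $J$ twisted steps ends at its last twisted step. It is therefore determined by the positions of those steps, and there are at most $\binom DJ$ such sequences. By (5), these leaves have total potential at most
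$$N\binom DJ\eta^J\le N\Big(\frac{3D\eta}{J}\Big)^J\le N2^{-J}=O(N^{1-\varepsilon}).$$

Every other leaf has inner dimension below the constant $|V|$. It has at most
$$|V|\,(x|E|+z|F|)=O(N^{1-\delta+\gamma})$$
records. There are $O(N^{\delta/4})$ such leaves, each of weight at most 1. Their total potential is $O(N^{1-\delta/2})=O(N^{1-\varepsilon})$. ∎

### 3.6 Thin outputs

**Lemma 6.** *Under assumption (1), if $x\le kN^\gamma$, then $AC$ can be computed deterministically in volume $O(N^{1-\gamma}k+N^\delta(N+P))$.*

*Proof.* Use Fact 1 for the columns of $A$ that have at most $kN^{-\gamma}$ nonzeros, and remove them together with the matching rows of $C$. If any columns remain, then
$$x>kN^{-\gamma}>N^{\delta-\gamma}\qquad\text{and}\qquad y\le N^{1+\gamma}/k.$$

*Pan's identity.* Let $m=32$. Cut $A$ into a left and a right half, each an $m\times m$ array of blocks, called $a_{ij}$ and $a'_{ij}$. Cut $C$ into a top and a bottom half, with blocks $c_{ij}$ and $c'_{ij}$. Form the $m^3+3m^2$ block products
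$$Y^1_{ijl}=(a_{ij}+a'_{jl})(c_{jl}+c'_{li}),\qquad Y^2_{ij}=a_{ij}\sum_l(c_{jl}+c'_{li}),$$
$$Y^3_{jl}=a'_{jl}\,c_{jl},\qquad Y^4_{li}=\Big(\sum_j(a_{ij}+a'_{jl})\Big)c'_{li}.$$
Expanding shows that
$$\sum_ja_{ij}c_{jl}=\sum_j\big(Y^1_{ijl}-Y^3_{jl}\big)-Y^4_{li},\qquad \sum_la'_{jl}c'_{li}=\sum_l\big(Y^1_{ijl}-Y^3_{jl}\big)-Y^2_{ij}.$$
These are the blocks of the two half-products, whose sum is $AC$.

Let the *multiplicity* $q$ of a product be the number of blocks of $C$ added in its right factor. For the four kinds of product it is $2$, $2m$, $1$ and $1$. Put
$$\theta=\frac1{\sqrt2}+\frac1{\sqrt{2m}}+\frac1m<\frac78.$$
Each block of $C$ occurs in $m$ products $Y^1$, in $m$ products $Y^2$, and in one further product. Hence
$$\sum_{\text{all products}}\sqrt q=2m^3\theta,\qquad \sum_{\text{products using a given block of }C}\frac1{\sqrt q}=m\theta.\tag{7}$$

*The recursion.* Let $L=\lfloor(\delta\log N)/100\rfloor$. Since $\log(8/7)>1/6$, we have $(7/8)^L=O(N^{-2\gamma})$. Apply the identity recursively to depth $d$, storing only nonzeros. We take $d=L$ if $M\ge8^L$, and $d=4L$ otherwise.

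For this, pad $x$ and $z$ to multiples of $m^d$, and $y$ to a multiple of $(2m)^d$. We have $(2m)^d\le N^{\delta/4}$. Also $N/k>N^\delta$, by (1) and $P=k^2M$. So after padding,
$$x=O(kN^\gamma),\qquad y=O(N^{1+\gamma}/k),\qquad xz=O(k^2M).$$

At depth $j$ the left factors have at most $35^jxy$ records in total, the right factors at most $65^jN$, and the outputs at most $35^jxz$. Here $xy=O(N^{1+2\gamma})$ and $65^d\le N^{\delta/4}$. So creating the subproblems, scanning them once and combining their outputs takes volume $O(N^\delta(N+P))$. Below we count only the additional volume of tiling.

A leaf has shape $(x',y',z')=(x/m^d,\ y/(2m)^d,\ z/m^d)$. Its multiplicity $q\le64^d$ is the product of the multiplicities along its path.

*Case $M\ge8^L$.* Use Lemma 2(a) with $x_0=\lceil\sqrt q\rceil\le M$ and $z_0=\lfloor M/x_0\rfloor$. A leaf with $N_c$ records in its right factor costs
$$O\big(x'y'z'\sqrt q/M+N_c\,x'/\sqrt q\big).$$
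Applying (7) at each level, the sum over all leaves is
$$O\big((xyz/M+Nx)\,\theta^L\big)=O\big(N^{1+\gamma}k\,(7/8)^L\big)=O(N^{1-\gamma}k).$$

*Case $M<8^L$.* Use Lemma 2(a) with $x_0=z_0=1$, at cost $O(x'y'z')$ per leaf. Since $(m^3+3m^2)/(2m^3)=35/64$, the sum is
$$O\big(xyz\,(35/64)^{4L}\big)=O\big(N^{1+\gamma}k\,(8\,(35/64)^4)^L\big).$$
This is $O(N^{1-\gamma}k)$, because $8\,(35/64)^4<7/8$. ∎

### 3.7 I/O complexity analysis

*Proof of Proposition 1.* If (1) fails, the classical bound suffices. Otherwise apply Lemma 5 or Lemma 6, noting that $\varepsilon\le\gamma$. ∎

*Proof of Theorem 1.* Lemma 1 produces $O(\log^4N)$ products, each with $P\le8Z$ and hence $k=O(\sqrt{Z/M})$. By Proposition 1 their total volume is
$$\tilde O\big(N^{1-\varepsilon}\sqrt{Z/M}+N^\delta(N+Z)\big).$$
This also covers the volume of the reduction. There are polylogarithmically many passes, so dividing by $B$ gives the I/O bound. The only source of error is Lemma 1. ∎

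## 4 Lower bound

We divide the execution into phases, as in [8, 11, 16]. Because products may cancel, we count dimensions rather than elementary products. A related use of rank appears in [18].

*Proof of Theorem 2.* Let $s=\lfloor\sqrt Z\rfloor$ and $y=\lfloor N/(2s)\rfloor\ge1$. Take $A$ to be a full $s\times y$ matrix and $C$ a full $y\times s$ matrix. Divide the program into $t$ phases of $\lfloor M/B\rfloor$ I/Os, the last possibly shorter.

At most $2M$ input entries are available in a phase. The products formed in it affect the final output only through the words written during the phase or left in memory at its end. There are at most $2M$ such words, and all later operations on them are linear. Therefore
$$AC=\sum_{i=1}^t\Phi_i(A,C),$$
where $\Phi_i$ is bilinear, depends only on the entries available in phase $i$, and takes its values in a space of dimension at most $2M$.

Let $a_{iv}$ and $c_{iv}$ be the numbers of entries of column $v$ of $A$ and row $v$ of $C$ that are available in phase $i$. Set all entries outside this column and row to zero. The possible values of $AC$ still span $s^2$ dimensions. Those of $\Phi_i$ span at most
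$$\min(2M,\ a_{iv}c_{iv})\le\sqrt{2M}\cdot\frac{a_{iv}+c_{iv}}2.$$

Summing over $i$ and then over $v$ gives $ys^2\le t\,M\sqrt{2M}$. Hence $t=\Omega(N\sqrt Z/M^{3/2})$.

The program uses at least $(t-1)\lfloor M/B\rfloor$ I/Os. It also uses $\Omega(M/B)$ I/Os to read its input. So it uses $\Omega(tM/B)=\Omega\big(N\sqrt Z/(B\sqrt M)\big)$ I/Os. ∎

In the thick case, the only step of Proposition 1 that adds input entries together is the creation of plain children. Theorem 2 shows that some step of this kind is unavoidable.

## References

1. A. Abboud, K. Bringmann, N. Fischer and M. Künnemann. The time complexity of fully sparse matrix multiplication. *SODA*, 2024. arXiv:2309.06317.
2. A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM* 31(9), 1988.
3. J. Alman, J. Nogler and V. Vassilevska Williams. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.
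4. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
5. R. R. Amossen and R. Pagh. Faster join-projects and sparse matrix multiplications. *ICDT*, 2009.
6. G. Ballard, A. Druinsky, N. Knight and O. Schwartz. Hypergraph partitioning for sparse matrix-matrix multiplication. arXiv:1603.05627.
7. G. Dinh, V. Goyal, R. Kimmerer, J. Demmel and Z. Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250.
8. D. Irony, S. Toledo and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64(9), 2004.
9. O. Graia. Optimal deterministic fully sparse matrix multiplication. arXiv:2608.18496.
10. G. Greiner and R. Jacob. The I/O complexity of sparse matrix dense matrix multiplication. *LATIN*, 2010.
11. J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.
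12. X. Hu and K. Yi. Parallel algorithms for sparse matrix multiplication and join-aggregate queries. *PODS*, 2020.
13. R. Jacob and M. Stöckel. Fast output-sensitive matrix multiplication. *ESA*, 2015.
14. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
15. R. Pagh. Compressed matrix multiplication. *ACM Trans. Comput. Theory* 5(3), 2013.
16. R. Pagh and M. Stöckel. The input/output complexity of sparse matrix multiplication. *ESA*, 2014. arXiv:1403.3551.
17. V. Y. Pan. Fast feasible and unfeasible matrix multiplication, Section 9. arXiv:1804.04102.
18. E. Solomonik, J. Demmel and T. Hoefler. Communication lower bounds of bilinear algorithms for symmetric tensor contractions. arXiv:1707.04618.
19. R. Yuster and U. Zwick. Fast sparse matrix multiplication. *ACM Trans. Algorithms* 1(1), 2005.
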